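# A Note on the Price of Disjointness in Catalog Segmentation

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how much of the optimal value of $r$-Catalog Segmentation survives when the $r$ catalogs must be disjoint. As $r\to\infty$, the worst-case fraction over all instances and catalog sizes is $(1+o(1))\sqrt{2\gamma\ln r/r}$, where $\gamma=\min_{\theta>0}(e^\theta-1)/\theta^2\approx 1.544$. If each item may appear in $\Delta$ catalogs and $r/\Delta\to\infty$, the same formula holds with $r/\Delta$ in place of $r$. For catalogs of size $k=r^{\beta+o(1)}$ with $0<\beta<1/2$, the fraction is asymptotic to $\lfloor (1-\beta)/(1-2\beta)\rfloor/k$, provided that $(1-\beta)/(1-2\beta)$ is not an integer. The main tool is a random merging of customer segments.

**Keywords:** Catalog Segmentation, Disjoint Catalogs, Randomized Rounding.

## 1 Introduction

An instance of the $r$-Catalog Segmentation problem ($r$-CSP) consists of a set $I$ of $n$ items, sets $S_1,\dots,S_m\subset I$ describing what $m$ customers want, and an integer $k$. One chooses catalogs $A_1,\dots,A_r\subset I$, each with at most $k$ items, to maximize

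$$\sum_{j=1}^m\max_{1\le a\le r}|S_j\cap A_a|.$$

In Disjoint ($r$-CSP), no item may be used in two catalogs. We write $w^{OPT}$ and $w^*$ for the optimal values of the two problems.

Catalog segmentation is due to Kleinberg, Papadimitriou and Raghavan [6]. For $r=2$ and $k=n/2$, Dodis, Guruswami and Khanna [3] approximated the disjoint problem by semidefinite programming and used it to approximate the joint one. Xu, Ye and Zhang [9] raised the two ratios to .73 and .63. Subsequent work, such as [11] and the algorithm of [1] for the related Max Bisection problem, also concerns approximation ratios for two parts. Heuristics for many overlapping catalogs are given in [8].

The passage from the disjoint to the joint problem in [9] rests on a comparison of the two optima. Let $w^{(1)}$ be the value of the best single catalog, and let $c$ be the total demand for the items shared by two optimal catalogs. The proof of Lemma 3 in [9] shows that $w^*\ge w^{OPT}-c/2$ and $w^{OPT}\le 2w^{(1)}-c$. Since $w^*\ge w^{(1)}$, it follows that $w^*\ge\frac34w^{OPT}$. This suggests a question that we have not seen asked: what does disjointness cost when there are $r$ catalogs? Define

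$$R(r,k)=\inf\frac{w^*}{w^{OPT}},\qquad R(r)=\inf_kR(r,k),$$

where the first infimum is over all instances with parameters $r,k$ and $w^{OPT}>0$. The price of disjointness is $1/R(r)$.

Keeping only the best catalog gives $R(r)\ge1/r$. Keeping one random item of each catalog gives $R(r,k)\ge1/k$. We know of no better earlier bounds for general $r$. A square-root law is known for the number of copies needed in balanced edge partitioning [10], but there every edge must be kept and the number of copies is minimized.

We show that $R(2)=3/4$ and $R(3)=2/3$. Our main result (Theorem 1) is that, as $r\to\infty$,

$$R(r)=\Big(1+O\Big(\frac{\ln\ln r}{\ln r}\Big)\Big)\sqrt{\frac{2\gamma\ln r}{r}},\qquad \gamma=\min_{\theta>0}\frac{e^\theta-1}{\theta^2}=1.544\ldots\tag{1}$$

The lower bound comes from a randomized conversion that sees only the $r$ catalogs. It preserves this fraction of every customer's value in expectation. The upper bound holds already for $n=rk$, the analogue of the case $k=n/2$.

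More generally, let $w^*_\Delta$ be the optimum when each item may be in at most $\Delta$ catalogs, and define $R_\Delta(r,k)$ and $R_\Delta(r)$ accordingly. When $r/\Delta\to\infty$, formula (1) holds for $R_\Delta(r)$ with $r/\Delta$ in place of $r$.

We also follow the dependence on $k$ as $r\to\infty$ (Theorem 2). For $k=r^{\beta+o(1)}$, the quantity $kR(r,k)$ climbs a staircase. It tends to 1 for $\beta<1/3$, to 2 for $1/3<\beta<2/5$, to 3 for $2/5<\beta<3/7$, and so on. The worst case (1) is reached asymptotically once $k/\sqrt{r\ln r}\to\infty$. At the jumps of the staircase, and for $k=\Theta(\sqrt{r\ln r})$, we determine $R(r,k)$ only up to a constant factor.

Two simple algorithms, in the spirit of the two that are compared in [3, 9], already give $R(r)=\Omega(1/\sqrt r)$. To gain the logarithm, we merge the segments into random groups. An item that lies in $t$ catalogs is offered to groups of about $t$ segments, and goes to a group in which it is unusually popular. The difficulty is that arbitrary catalogs make these choices correlated, while a sharp constant leaves almost no spare room in any catalog.

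## 2 Randomized rounding for Disjoint ($r$-CSP)

Fix catalogs $A_1,\dots,A_r$ of size at most $k$, and call their indices *segments*. For an item $i$ in their union, let $T_i=\{a:i\in A_a\}$ and $t_i=|T_i|$. Then

$$\sum_it_i\le rk.\tag{2}$$

A *plan* consists of pairwise disjoint, possibly empty, sets of segments $G_1,G_2,\dots$, called *groups*, and numbers $x_{ic}\ge0$ with

$$\sum_cx_{ic}\le1\ \text{ for every } i,\qquad\sum_ix_{ic}\le k\ \text{ for every } c.\tag{3}$$

Thus each group has a fractional catalog. For a random plan and $a\in T_i$, define the *service*

$$s(i,a)=\mathrm E\sum_cx_{ic}\mathbf 1[a\in G_c].$$

**Lemma 1** *If $A_1,\dots,A_r$ is an optimal solution of ($r$-CSP) and some random plan has all services at least $\rho$, then $w^*\ge\rho\,w^{OPT}$.*

**Proof.** The constraints (3) define a bipartite $b$-matching polytope, whose vertices are integral. Hence $x$ is the mean of a random family of disjoint catalogs of size at most $k$. Such a family can be sampled efficiently [5]. After we delete the catalogs of empty groups, at most $r$ remain. If $A_a$ was the best catalog for customer $j$, offer her the catalog of the group containing $a$, if there is one. She receives at least $\rho|S_j\cap A_a|$ wanted items in expectation. ■

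Each algorithm below treats a set $J$ of items and has a *budget* $f\in[0,1]$. It draws a set $U$ that contains each segment independently with probability $f$, forms its groups inside $U$, and uses only items of $J$.

Algorithms for disjoint sets $J$ can be run together if their budgets sum to at most 1. Each segment independently joins at most one algorithm, with probabilities equal to the budgets, and we take the union of the plans. This does not change any service.

**Algorithm 1.** Each $a\in U$ is a group by itself, and $x_{ia}=1/t_i$ for $i\in A_a\cap J$. The service is $f/t_i$.

**Algorithm 2.** Given $|J|\le hk$, cut $J$ into $h$ catalogs of size at most $k$. Each $a\in U$ chooses one of them uniformly at random. The service is $f/h$.

**Proposition 1** *For every $r$, $R(r)\ge1/(2\lceil\sqrt r\rceil-1)$. Moreover, $R(2)=3/4$ and $R(3)=2/3$.*

**Proof.** Let $h=\lceil\sqrt r\rceil$. By (2), at most $hk$ items have $t_i\ge h$. Treat them by Algorithm 2 with budget $h/(2h-1)$, and treat the others by Algorithm 1 with budget $(h-1)/(2h-1)$. Every service is at least $1/(2h-1)$.

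For $r=2$, toss a fair coin. Either run Algorithm 1 with budget 1, or form one group of both segments and give it the fraction $t_i/2$ of item $i$. The service is $\frac12(1/t_i+t_i/2)=3/4$.

For $r=3$, choose a segment $c$ uniformly at random. It forms one group, and the other two segments form a group $G$. Give $G$ the fraction $|T_i\cap G|/2$ of item $i$, and give the remainder to $\{c\}$ if $c\in T_i$. Over the three choices of $c$, a segment of $T_i$ receives the fractions $1,\frac12,\frac12$ if $t_i\le2$, and $1,1,0$ if $t_i=3$. The service is $2/3$.

For the upper bounds, take $k=2$ and $S_j=\{0,j\}$ for $1\le j\le r$. Then $w^{OPT}=2r$. With disjoint catalogs, at most one customer receives two items, so $w^*\le r+1$. ■

We need two standard facts about balls and bins (compare [7]). Write $\ln_+z=\max\{0,\ln z\}$, and for $L,\mu>0$ let

$$H(L,\mu)=\theta L-\mu(e^\theta-1),\qquad\text{where }\theta=\ln_+(L/\mu).$$

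Since $e^\theta-1\ge\gamma\theta^2$ and $\theta y-\gamma\mu\theta^2\le y^2/(4\gamma\mu)$, we have

$$H(L,\mu)\le L\ln_+\frac L\mu,\qquad H(L,\mu)\le\ln_+\frac L\mu+\frac{y^2}{4\gamma\mu}\quad\text{if }L\le y+1.\tag{4}$$

**Lemma 2** *Throw $t$ balls independently, each landing in each of $g$ given bins with probability $q>0$, where $gq\le1$. For an integer $L\ge1$, let $N$ count the bins with at least $L$ balls. Then $\mathrm{Var}\,N\le\mathrm EN$. If $2L^2\le t$, then also*

$$\Pr[\mathrm{Bin}(t,q)\ge L]\ge\frac{e^{-H(L,tq)}}{9\sqrt L}.$$

**Proof.** Given that one bin has $y$ balls, the load of another is $\mathrm{Bin}(t-y,q/(1-q))$, which is stochastically decreasing in $y$. Hence the indicators counted by $N$ are pairwise negatively correlated, and the first claim follows.

For the second, we may decrease $q$ so that $\mu=tq\le L$, as this does not change $H$. Then $q\le1/2$ and $tq^2\le1/2$, so $(1-q)^t\ge e^{-tq-tq^2}\ge e^{-\mu-1/2}$. Also $\binom tL\ge(1-L^2/t)\,t^L/L!\ge t^L/(2L!)$ and $L!\le e\sqrt L(L/e)^L$. The probability of exactly $L$ successes is therefore at least $e^{-\mu}(e\mu/L)^L/(2e^{3/2}\sqrt L)$, and $2e^{3/2}<9$. ■

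We now give the main algorithm. Its first step is the linear grouping used in bin packing [4].

**Algorithm 3.** The parameters are a bound $\tau$ with $t_i\le\tau$ for all $i\in J$, an integer $g\ge1$, a number $\lambda>0$, and integers $1\le L_i\le t_i$. The budget is $f=\lambda(1+g\tau/r)$, which is assumed to be at most 1.

1. **Sorting:** Order $J$ by nonincreasing $t_i$ and cut it into blocks of $gk$ items, the last possibly shorter. Let $\tau_b$ be the largest $t_i$ in block $b$, and let $q_b=\lambda\tau_b/r$.

2. **Random Merging:** Create $g$ groups for each block. Each segment independently joins at most one group. It joins any given group of block $b$ with probability $q_b$.

3. **Bidding:** A group $G$ *bids* for an item $i$ of its own block if $|T_i\cap G|\ge L_i$. Let $N_i$ be the number of bids for $i$, and let $M_i=\mathrm EN_i$.

4. **Scaling:** For a group $G$, let $X(G)$ be the sum of $1/M_i$ over the items $i$ for which $G$ bids. For these items put
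$$x_{iG}=\frac1{\max\{N_i,M_i\}}\min\Big\{1,\frac k{X(G)}\Big\},$$
and put $x_{iG}=0$ for all other items. ■

Step 4 ensures (3). To check the budget, note that $\tau_{b+1}$ is at most the average of $t_i$ over block $b$. By (2), the probability that a segment joins a group is

$$\sum_bgq_b\le\frac{\lambda g}r\Big(\tau+\frac{rk}{gk}\Big)=f.$$

**Lemma 3** *Suppose that $g\Pr[\mathrm{Bin}(t_i,\lambda t_i/r)\ge L_i]\ge M\ge1$ for all $i\in J$, and let $B=\max_iL_i+\tau^2/r$. Then Algorithm 3 gives*

$$s(i,a)\ge\frac{L_i-4B^2/\sqrt M}{t_i}\qquad(i\in J,\ a\in T_i).$$

**Proof.** Fix a block, write $q=q_b$, and let $G$ be one of its groups. It contains each segment independently with probability $q$. For each item $i$ of the block, put $Y_i=|T_i\cap G|$. Since $q\ge\lambda t_i/r$, we have $M_i=g\Pr[Y_i\ge L_i]\ge M$. Each item contributes $1/g$ to the mean of $X=X(G)$, so $\mathrm EX\le k$.

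We first bound the variance of $X$, by the self-bounding argument of [2, Chapter 3]. Regard $X$ as a function on sets of segments, and let $D_a=X(G\cup\{a\})-X(G\setminus\{a\})$. Segment $a$ affects only the items of $A_a$, so

$$0\le D_a\le k/M.\tag{5}$$

The Efron–Stein inequality states that $\mathrm{Var}\,X\le q(1-q)\sum_a\mathrm ED_a^2$. Moreover,

$$\sum_aq\,\mathrm ED_a=\sum_i\sum_{a\in T_i}\frac{\Pr[a\in G,\ Y_i=L_i]}{M_i}=\sum_i\frac{L_i\Pr[Y_i=L_i]}{M_i}\le B\,\mathrm EX.$$

Together with (5), this gives

$$\mathrm{Var}\,X\le Bk^2/M.\tag{6}$$

Now fix $i$ in the block and $a\in T_i$. Whenever $G$ bids for $i$,

$$x_{iG}\ge\frac1{\max\{N_i,M_i\}}-\frac1{M_i}\cdot\frac{(X-k)_+}k.\tag{7}$$

We estimate the contributions of the two terms to $s(i,a)$.

The first term depends only on the choices of the segments in $T_i$, and treats them symmetrically. Every bidding group contains at least $L_i$ of these $t_i$ segments. So the contribution of this term is at least

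$$\frac{L_i}{t_i}\,\mathrm E\min\Big\{\frac{N_i}{M_i},1\Big\}\ge\frac{L_i}{t_i}\Big(1-\frac{\sqrt{\mathrm{Var}\,N_i}}{M_i}\Big)\ge\frac{L_i}{t_i}\Big(1-\frac1{\sqrt M}\Big),\tag{8}$$

where the last step uses Lemma 2.

Summed over the $g$ groups, the second term of (7) subtracts

$$\mathrm E\big[\mathbf 1[a\in G]\,(X-k)_+/k\ \big|\ Y_i\ge L_i\big].\tag{9}$$

Let $G'$ be obtained from $G$ by resampling the membership of the segments in $T_i$. It has the same distribution as $G$ and is independent of $G\cap T_i$. By (5),

$$X(G)\le X(G\setminus T_i)+Y_ik/M\le X(G')+Y_ik/M.$$

Using $\mathrm EX\le k$ and (6), we obtain

$$\mathrm E\big[(X-k)_+/k\ \big|\ G\cap T_i\big]\le\sqrt{B/M}+Y_i/M.$$

Given $Y_i$, the probability that $a\in G$ is $Y_i/t_i$. Conditioned on $Y_i\ge L_i$, the variable $Y_i$ is stochastically dominated by $L_i+\mathrm{Bin}(t_i,q)$, as one sees by revealing the trials up to the $L_i$-th success. Since $t_iq\le\tau^2/r$, its first two conditional moments are at most $B$ and $2B^2$. Thus (9) is at most

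$$\frac1{t_i}\Big(\frac{B^{3/2}}{\sqrt M}+\frac{2B^2}M\Big)\le\frac{3B^2}{t_i\sqrt M}.$$

Subtracting this from (8) and using $L_i\le B^2$ proves the lemma. ■

## 3 The price of disjointness for ($r$-CSP)

We first combine the three algorithms.

**Lemma 4** *For all large $r$ and every $k$, any $r$ catalogs of size at most $k$ admit a random plan whose services are all at least*

$$\Big(1-O\Big(\frac{\ln\ln r}{\ln r}\Big)\Big)\sqrt{\frac{2\gamma\ln r}r}.$$

*The implied constant is absolute.*

**Proof.** Put

$$\ell=\ln r,\qquad\lambda=1-\frac3\ell,\qquad\tau=\ell^2\sqrt r,\qquad\rho=\sqrt{\frac{4\gamma\lambda(\ell/2-32\ln\ell)}r}.$$

Items with $t_i\le1/(\ell\rho)$ go to Algorithm 1 with budget $1/\ell$. Their service is at least $\rho$.

Items with $t_i>\tau$ go to Algorithm 2 with budget $1/\ell$. By (2) we can take $h=\lceil\sqrt r/\ell^2\rceil$, so their service is at least $\ell/(2\sqrt r)\ge\rho$.

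The remaining items go to Algorithm 3 with $g=\lfloor\sqrt r/\ell^3\rfloor$ and $L_i=\lceil\rho t_i\rceil$. Its budget is at most $\lambda(1+1/\ell)\le1-2/\ell$, so the three algorithms can be run together. Let $\mu_i=\lambda t_i^2/r$. For these items we have $L_i=O(\ell^{5/2})$, $\mu_i=\Omega(\ell^{-3})$ and $2L_i^2\le t_i$. The second inequality of (4), with $y=\rho t_i$, gives

$$H(L_i,\mu_i)\le6\ln\ell+\frac{\rho^2r}{4\gamma\lambda}=\frac\ell2-26\ln\ell.$$

This bound does not depend on $t_i$, which is the reason for making the size of a group proportional to $t_i$. By Lemma 2,

$$g\Pr[\mathrm{Bin}(t_i,\lambda t_i/r)\ge L_i]\ge\frac{g\,\ell^{26}}{9\sqrt{rL_i}}\ge\ell^{20}.$$

So Lemma 3 applies with $M=\ell^{20}$ and $B\le2\ell^4$. The service is at least $(L_i-16/\ell^2)/t_i\ge(1-16/\ell^2)\rho$. ■

For upper bounds we use the following random instance. Given $n\ge k$, there are $r$ customers, and their sets are independent, uniformly random $k$-subsets of $n$ items. Each customer can have her own catalog, so $w^{OPT}=rk$ and

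$$R_\Delta(r,k)\le\mathrm Ew^*_\Delta/(rk).$$

Let $p=k/n$. Any $y$ given items all lie in $S_j$ with probability at most $p^y$. Hence, for every $C\subset I$ and $\theta>0$,

$$\mathrm E\binom{|S_j\cap C|}y\le\frac{(p|C|)^y}{y!},\qquad\mathrm E\,e^{\theta|S_j\cap C|}\le e^{p|C|(e^\theta-1)}.\tag{10}$$

The second inequality follows from the first by the binomial theorem. We also use Jensen's inequality in the form

$$\mathrm E\max_FZ_F\le\frac1\theta\ln\sum_F\mathrm E\,e^{\theta Z_F}.\tag{11}$$

**Lemma 5** *Let $n\ge k$ be an integer, and let $\theta>0$ and $\sigma\ge1$. Put $t=rk/n$ and $g=\sigma r\Delta/t+1$. Then*

$$R_\Delta(r,k)\le\frac1\theta\Big[\frac\Delta t\ln\frac{eg}\Delta+\frac{\ln g}k+(e^\theta-1)\Big(1+\frac2\sigma\Big)\frac tr\Big].$$

**Proof.** Take a solution in which every item is used at most $\Delta$ times, and partition the customers into classes according to their best catalog. To reduce the number of possibilities, we merge the small classes. Let $d=t/(\sigma\Delta)$. Add the classes with fewer than $d$ customers to a pile, one at a time, and start a new pile whenever the current one has at least $d$ customers. Each pile becomes a class, and its catalog is the union of the old catalogs.

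The value does not decrease, and every item is still used at most $\Delta$ times. There are now at most $r/d+1=g$ classes. Each pile has fewer than $2d$ customers, and the catalogs of the piles have total size at most $\Delta n$. So the number of pairs (customer, item of her catalog) is at most

$$Q=kr+2d\Delta n.$$

Call a *configuration* any assignment of each customer to one of $\lfloor g\rfloor$ classes, and of each item to at most $\Delta$ of these classes, that has at most $Q$ such pairs. Since $\lfloor g\rfloor\ge\Delta$, there are at most $g^r(eg/\Delta)^{\Delta n}$ configurations. By (10) and the independence of the customers, the value $Z$ of a fixed configuration satisfies $\mathrm E\,e^{\theta Z}\le e^{pQ(e^\theta-1)}$. Finally, $pQ=kt(1+2/\sigma)$. Apply (11) and divide by $rk$. ■

The two bounds meet.

**Theorem 1** *Let $1\le\Delta\le r$ be integers and let $u=r/\Delta$. As $u\to\infty$,*

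$$R_\Delta(r)=\Big(1+O\Big(\frac{\ln\ln u}{\ln u}\Big)\Big)\sqrt{\frac{2\gamma\ln u}u},$$

*with an absolute implied constant. In particular, (1) holds.*

**Proof.** For the lower bound, divide $r$ optimal catalogs into $\Delta$ families of at most $\lceil u\rceil$ each, and fill each family up to $\lceil u\rceil$ with empty catalogs. Apply Lemma 4 and the rounding of Lemma 1 to each family separately. Delete the new catalogs whose groups contain no original segment. At most $r$ catalogs remain, and each item lies in at most $\Delta$ of them.

For the upper bound, let $\theta$ attain the minimum that defines $\gamma$, and put

$$\sigma=\ln u,\qquad t_0=\Delta\sqrt{\frac{u\ln u}{2(e^\theta-1)}},\qquad n=\lceil rk/t_0\rceil.\tag{12}$$

Let $k\to\infty$ in Lemma 5. Then $t\to t_0$, and the middle term in the bracket vanishes. Also $\ln(eg/\Delta)=\frac12\ln u+O(\ln\ln u)$. So each of the other two terms equals $\sqrt{(e^\theta-1)\ln u/(2u)}$, up to a factor $1+O(\ln\ln u/\ln u)$. Adding them and dividing by $\theta$ gives the result. ■

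These instances have $n\le rk$. Adding items that nobody wants makes $n=rk$ and changes neither optimum.

## 4 Catalogs of a prescribed size

In this section $\Delta=1$, $k=k(r)$ and $r\to\infty$. We write $\ell=\ln r$ and $\mu=k^2/r$. When $k$ is small, it pays to reverse the roles in Algorithm 3, so that segments choose among random sets of items.

**Algorithm 4.** Given $|J|\le r$, throw the items of $J$ independently and uniformly into $h=\lceil2r/k\rceil$ bins. Each $a\in U$ pads $A_a\cap J$ to exactly $k$ elements with private dummies, which are thrown in the same way. It then chooses the first bin containing the largest number of its $k$ elements. The bins, without the dummies, are the catalogs. If one of them has more than $k$ items, all catalogs are left empty.

**Lemma 6** *Let $c,\delta>0$ be fixed, and suppose that $k\ge r^c$ and $\mu=o(\ell)$. If $L=o(\ell)$ is a positive integer with*

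$$L\ln_+(L/\mu)\le(1-\delta)\ln(r/k),\tag{13}$$

*then $kR(r,k)\ge(1-o(1))L$.*

**Proof.** Fix $0<\varepsilon<1/2$. Note that $r/k\ge r^{1/2-o(1)}$. Items with $t_i\le\varepsilon k/L$ go to Algorithm 1 with budget $\varepsilon$. Their service is at least $L/k$.

Items with $\varepsilon k/L<t_i\le k$ go to Algorithm 3 with

$$\tau=k,\qquad g=\lfloor r/k\rfloor,\qquad\lambda=\varepsilon/2,\qquad L_i=\lceil Lt_i/k\rceil.$$

Its budget is at most $\varepsilon$. Write $L_i=yL$, where $0<y\le1$. Since $Lt_i/k>\varepsilon$, we have $L_i\le2Lt_i/(\varepsilon k)$. Therefore $\mu_i=\lambda t_i^2/r\ge\varepsilon^3y^2\mu/8$. By the first inequality of (4), the bound $y\ln(1/y)\le1$, and (13),

$$H(L_i,\mu_i)\le yL\ln_+\frac{8L}{\varepsilon^3y\mu}\le L\ln_+\frac L\mu+L\Big(1+\ln\frac8{\varepsilon^3}\Big)\le(1-\delta)\ln\frac rk+o(\ell).$$

We have $2L_i^2\le t_i$ for large $r$. By Lemma 2, we may apply Lemma 3 with $M=r^{\delta/3}$ and $B\le L+\mu=o(\ell)$. The service is at least $(1-o(1))L/k$.

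By (2), at most $r$ items have $t_i>k$. They go to Algorithm 4 with budget $1-2\varepsilon$. The $k$ elements of a segment have mean load $k/h\ge\mu/3$ in each bin, and

$$H(L,k/h)\le L\ln_+(L/\mu)+L\ln3.$$

By Lemma 2 and (13), the number $N$ of bins that receive at least $L$ of these elements has $\mathrm EN\ge r^{\delta/3}$. Chebyshev's inequality gives $\Pr[N=0]\le r^{-\delta/3}$. By symmetry, each of the $k$ elements lies in the chosen bin with probability at least $(1-o(1))L/k$.

The expected number of items of $J$ in a bin is at most $k/2$. By the Chernoff bound, some bin overflows with probability at most $he^{-k/6}=o(1/k)$. So the service of these items is at least $(1-2\varepsilon-o(1))L/k$. Apply Lemma 1 and let $\varepsilon\to0$. ■

**Lemma 7** *Suppose that $\ln k/\ell\to\beta<1/2$, and let $L=\lfloor(1-\beta)/(1-2\beta)\rfloor$. Then $kR(r,k)\le L+o(1)$.*

**Proof.** Use the random instance with $n=\lceil r/\ell^2\rceil$, so that $kp=r^{2\beta-1+o(1)}$. Fix disjoint catalogs $C_1,\dots,C_r$ of size at most $k$, and let $Z_j=\max_c(|S_j\cap C_c|-L)_+$. By (10) and $\sum_cp|C_c|\le k$,

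$$\mathrm E\,e^{Z_j}\le1+\sum_c\sum_{y>L}e^{y-L}\frac{(p|C_c|)^y}{y!}\le1+e^{1+ekp}\,k(kp)^L.$$

Since $L>\beta/(1-2\beta)$, the right side is $1+o(1)$. The $Z_j$ are independent, and there are at most $(r+1)^n$ families of disjoint catalogs. Thus (11), with $\theta=1$, gives

$$\mathrm Ew^*\le Lr+n\ln(r+1)+o(r)=(L+o(1))r.\qquad■$$

We can now describe the dependence on $k$.

**Theorem 2** *Let $r\to\infty$ and $k=k(r)$.*

*(a) Suppose that $\ln k/\ln r\to\beta\in[0,1/2)$, and let $\nu=(1-\beta)/(1-2\beta)$. If $\nu\notin\{2,3,\dots\}$, then $kR(r,k)\to\lfloor\nu\rfloor$. Otherwise, all limit points of $kR(r,k)$ lie in $[\nu-1,\nu]$.*

*(b) If $\ln k/\ln r\to1/2$ and $k^2=o(r\ln r)$, then*

$$R(r,k)=(1+o(1))\,\frac{\ln r}{2k\ln(r\ln r/k^2)}.$$

*(c) If $k^2=\Omega(r\ln r)$, then $R(r,k)=\Theta(\sqrt{\ln r/r})$. If $k^2/(r\ln r)\to\infty$, then*

$$R(r,k)=(1+o(1))\sqrt{2\gamma\ln r/r}.$$

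**Proof.** (a) The upper bound is Lemma 7. For $\beta=0$, the lower bound is $R(r,k)\ge1/k$. For $\beta>0$, take $L=\lceil\nu\rceil-1$. The left side of (13) is $(L(1-2\beta)+o(1))\ell$, while $\ln(r/k)=(1-\beta+o(1))\ell$. Since $L<\nu$, Lemma 6 applies.

(b) Let $\Lambda=\ln(\ell/\mu)$, so that $\Lambda\to\infty$ and $\Lambda=o(\ell)$. For fixed $0<\delta<1/2$, take $L=\lfloor(1-2\delta)\ell/(2\Lambda)\rfloor$. Then $L\to\infty$ and $L=o(\ell)$. For large $r$,

$$L\ln_+(L/\mu)\le L\Lambda\le(1-\delta)\ln(r/k).$$

Lemma 6 and $\delta\to0$ give the lower bound.

For the upper bound, apply Lemma 5 with $n=\lceil r/\Lambda\rceil$, $\sigma=\ell$ and $\theta=\Lambda-2\ln\Lambda$. Then $t=(1+o(1))k\Lambda$ and $\ln g=(\frac12+o(1))\ell$. After multiplication by $k$, the three terms in the bracket are $O(\ell/\Lambda)$, $(\frac12+o(1))\ell$ and $O(e^\theta\mu\Lambda)=O(\ell/\Lambda)$. Hence $kR(r,k)\le(1+o(1))\ell/(2\Lambda)$.

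(c) The lower bounds follow from Lemmas 1 and 4. For the upper bounds, use Lemma 5 with the parameters (12). The middle term is $O(\ell/k)$. This is $O(\sqrt{\ell/r})$ in the first case and $o(\sqrt{\ell/r})$ in the second. The other two terms are estimated as in Theorem 1. ■

We have not determined the leading constant when $k=\Theta(\sqrt{r\ln r})$, the behavior at the jumps in (a), or the exact value of $R(r)$ for any $r\ge4$.
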